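# Count DAGs Remain Identifiable under Arbitrary Finite-State Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variables obstruct curvature-based causal discovery from counts: one unrecorded binary label can make the conditional curvature score of a sink positive. We prove that the causal graph is nevertheless identifiable. The observed counts follow semiparametric generalized linear model (GLM) conditionals with unspecified families. Any finite collection of finite-state hidden variables may be inserted anywhere in the causal order, with arbitrary mechanisms. If each observed edge has a canonical-parameter curve that finitely many lines cannot cover, then the observed distribution determines every direct edge among the observed variables, including its direction. The result needs no faithfulness, genericity, sparsity, smoothness, or knowledge of the number of hidden states. For two variables the nonlinearity condition is also necessary, and with infinitely many hidden states identifiability fails. Given a bound on the number of states, we obtain a finite-support version, total-variation separation from models that miss an edge, and a consistent estimator. The proof rests on a linear independence theorem for entrywise exponentials of low-rank matrices, which we derive from the Ax–Schanuel theorem.

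## 1 Introduction

Count data often come with discrete causes that nobody recorded. Expression counts depend on cell type and batch. They also depend on cell states that other genes switch on, and excess zeros are commonly modeled by a hidden indicator. Some of these variables are confounders and others are mediators. Their number and position are rarely known.

Song, Park, and Park (2026) showed that count-valued directed acyclic graphs (DAGs) can be identified without choosing conditional families. In their nonlinear semiparametric GLM DAGs, the conditional curvature score (CCS) vanishes exactly at sinks, and the off-diagonal curvature score (OCS) detects parents. Both facts use the decomposition of the log density into nodewise terms. Summing over a hidden variable destroys that decomposition. A pervasive confounder can also remove every observed conditional independence.

We show that the information carried by curvature survives. A node with a sufficiently nonlinear child does more than violate the zero-CCS condition: the distribution cannot be written as *any finite linear combination* of functions satisfying that condition. Finite-state hidden variables produce only finite combinations, so they cannot imitate or reverse such an edge.

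There are two difficulties. Unknown families can absorb arbitrary functions of single variables, and hidden mediators can contribute arbitrary functions of many variables. We handle the first with functional transcendence. For the second, we show that summing out the last observed node is equivalent to a bounded number of point evaluations.

The paper makes three contributions.

- **Identifiability without causal sufficiency.** The DAG of direct effects among the observed counts is identifiable under arbitrary finite-state hidden variables (Theorem 9). This includes complete graphs in which every edge is confounded.
- **The limits of identification.** We give a necessary and sufficient condition for two variables (Theorem 6), determine the canonical effects up to finitely many intercepts (Theorem 10), and show that finiteness of the hidden states cannot be dropped (Proposition 11).
- **Consistent recovery.** Mixture versions of the CCS and OCS recover the graph from the empirical distribution (Theorem 12). No assumption on a score estimator is needed.

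## 2 Background

### 2.1 Related Work

**Count-DAG identifiability.** Earlier results use specified conditional families (Park and Raskutti, 2018; Bodik and Chavez-Demoulin, 2025; Deng et al., 2026) or thinning equations (Gao et al., 2026). Song et al. (2026) leave the family unspecified by extending the sink criterion of Rolland et al. (2022). These results concern fully observed systems. We take the conditional model and the strategy of removing sinks from Song et al.

**Causal discovery with hidden variables.** Conditional independences generally identify only an equivalence class (Spirtes et al., 2000). For continuous additive models, Maeda and Shimizu (2021) and Montagna et al. (2025) identify direct effects that are free of certain hidden paths.

The closest result for discrete confounding is due to Mazaheri et al. (2026). They allow general observed mechanisms and one exogenous $K$-state confounder. They identify the Markov equivalence class generically, when the number of nodes is at least of order $D^3\log K$ for maximum degree $D$. We restrict the observed mechanisms, and in return obtain all directions, for every graph, with hidden mediators allowed. Our parent criterion adapts their rank test. Sgouritsa et al. (2013) also use rank to recognize finite confounders.

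**Mixtures of causal models.** Hu et al. (2018), Varambally et al. (2024), and Hulsman et al. (2026) study identifiability of mixtures or regime-switching models with continuous noise. Here the families are unspecified, and the state probabilities may be arbitrary functions of earlier observed variables. The components need not be identifiable, and we do not recover them.

### 2.2 Notation

The observed vector $X=(X_1,\dots,X_d)$ has law $P$ and mass function $p$, with $X_j\in\mathcal X_j\subseteq\mathbb N_0$. Let $G$ be a DAG on $V=[d]$ with parent sets $\mathrm{Pa}(i)$. We write $G\subseteq G'$ for inclusion of directed edge sets.

For $R\subseteq V$, $p_R$ is the marginal and $G_R$ is the induced subgraph. The set $R$ is *ancestral* if it contains the parents of its members. Given an ordering $\pi$ of $V$, the set $R_i$ consists of $i$ and its predecessors. A *$(j,i)$-slice* of a function is the possibly infinite matrix obtained by fixing all coordinates except $x_j$ and $x_i$.

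## 3 Mixture Curvature Scores

Call a function on $\mathcal X_R$ a *$j$-term* if it has the form

$$
a(x_{R\setminus j})\,b(x_j)\exp\{x_j\,\zeta(x_{R\setminus j})\},\qquad a,b\ge0 .
$$

For positive densities, this is the form that Song et al. derive from zero CCS at $j$. We measure the distance from sums of such terms.

**Definition 1 (Mixture curvature score).** For $j\in R$,

$$
S_j^K(R)=\inf\Big\{\Big\|p_R-\sum_{k=1}^K t_k\Big\|_1:\ t_1,\dots,t_K\text{ are }j\text{-terms}\Big\}.
$$

**Definition 2 (Slice rank score).** For distinct $i,j\in R$,

$$
O_{ji}^K(R)=\inf\{\|p_R-f\|_1:\ \text{every }(j,i)\text{-slice of }f\text{ has rank at most }K\}.
$$

Both scores are 1-Lipschitz functions of $p$ in $\ell_1$. For positive densities on consecutive supports, their $K=1$ versions vanish exactly when the CCS and OCS vanish.

To treat limits of $j$-terms, call a function $t(x_j,z)\ge0$ *$j$-flat* if the following holds. Whenever $t$ is positive on a set $\{x,x',x''\}\times\{z,z'\}$, the function $\log t(\cdot,z)-\log t(\cdot,z')$ is affine on $\{x,x',x''\}$.

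Every $j$-term is $j$-flat. Flatness is preserved by pointwise limits, by fixing coordinates of $z$, and by multiplication with a nonnegative function of $z$.

## 4 Semiparametric GLM DAGs with Hidden Variables

**Definition 3 (Representation).** A *representation of $P$ on $G$ with $K$ hidden states* consists of

- a joint law of $X$ and hidden variables $H=(H_1,\dots,H_m)$, where $H$ takes at most $K<\infty$ values, and
- an ordering of all $d+m$ variables that is compatible with $G$,

such that each $X_i$, given all preceding variables, has conditional law

$$
p_i(x_i\mid x_{\mathrm{Pa}(i)},h)=
\frac{b_i(x_i;h)\exp\{x_i\,\eta_i(x_{\mathrm{Pa}(i)};h)\}}{Z_i(x_{\mathrm{Pa}(i)};h)} .
\tag{1}
$$

Here $h$ is the value of the hidden variables preceding $X_i$. The functions $b_i\ge0$ and $\eta_i$ are unspecified, and the normalizer satisfies $0<Z_i<\infty$. Let $\mathcal M_K(G)$ be the set of laws with such a representation.

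The conditionals of the hidden variables are unrestricted. A hidden state may change both the family and the canonical parameter of any later node. For example, a state with $b_i(x;h)=\mathbf 1\{x=0\}$ gives zero inflation, with a probability that can depend arbitrarily on earlier variables.

An edge of $G$ is a direct effect. A path through a hidden mediator is not an edge.

**Definition 4 (Nonlinearity).** A representation is *$N$-nonlinear* if, for every edge $j\to i$, there are $N$-point sets $A\subseteq\mathcal X_j$ and $B\subseteq\mathcal X_i$, and fixed values $(z,h)$ of all other variables, such that

1. the joint mass function is positive on $A\times B\times\{(z,h)\}$;
2. no three of the points $(x,\eta_i(x,z;h))$, $x\in A$, are collinear.

It is *fully nonlinear* if it is $N$-nonlinear for every $N$.

With positive densities and infinite supports, full nonlinearity holds as soon as each edge has one section $\eta_i(\cdot,z;h)$ whose graph is not covered by finitely many lines. The other sections are unrestricted.

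Strictly convex or concave sections qualify. Examples are Poisson regression with a softplus link, negative binomial regression with a log link, and $\eta=\beta\log(1+x)$, each with a nonzero coefficient. On supports with at least $N$ points, such sections give $N$-nonlinearity.

## 5 Curvature Characterization and DAG Identifiability

### 5.1 Bivariate Characterization and Identifiability

Without hidden variables, it suffices that $\eta$ is not affine (Song et al., 2026). This fails with one binary confounder. Let

$$
p(x,y)\propto\frac{2^{-xy}+3^{-xy}}{x!\,y!}.
$$

For $h\in\{0,1\}$, put $\lambda_h(x)=2^{-x}$ if $x+h$ is even and $\lambda_h(x)=3^{-x}$ otherwise. Then $p(x,y,h)\propto\lambda_h(x)^y/(x!\,y!)$ is a representation on $X\to Y$. The child is Poisson, and neither $\log\lambda_h$ is affine. Since $p$ is symmetric, the same construction works on $Y\to X$.

In this example, two lines cover both canonical-parameter curves. The next theorem shows that such a covering is the only way to reverse an edge between variables with infinite supports.

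**Theorem 5 (Rigidity of curvature).** For every $M$ there is an $N_0(M)$ with the following property. Let $A,B\subset\mathbb R$ each have $N_0(M)$ points, and let

$$
F(x,y)=\sum_{h=1}^M a_h(x)b_h(y)e^{y\eta_h(x)}\quad\text{on }A\times B,
$$

where $a_h,b_h\ge0$ and $a_1,b_1>0$. If no three points of the graph of $\eta_1$ are collinear, then $F$ is not a real linear combination of $M$ functions that are flat in $x$.

The bound depends only on $M$. In particular, the nonlinear term can be arbitrarily small relative to the other terms.

**Theorem 6 (Bivariate identifiability characterization).** Take a representation of $P$ on $X\to Y$, with any hidden variables after $Y$ summed out. The following are equivalent.

1. This representation is fully nonlinear.
2. Every representation of $P$, with any finite number of hidden states, contains the edge $X\to Y$.

### 5.2 Multivariate Identifiability

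To apply Theorem 5 to an edge inside a larger graph, we must sum out later nodes. This is an obstacle, because a sum over a large or infinite support can turn a short linear combination into an arbitrarily long one. The next proposition removes the obstacle.

**Proposition 7 (Finite marginalization).** For every $K$ there is an integer $\nu(K)\ge1$ with the following property. In any representation with $K$ hidden states, let $\ell$ be the last observed node. There are a set $Y\subseteq\mathcal X_\ell$ with $|Y|\le\nu(K)$ and real functions $c_y$ such that

$$
p_{V\setminus\ell}(x_{V\setminus \ell})=\sum_{y\in Y}c_y(x_{\mathrm{Pa}(\ell)})\,p(x_{V\setminus \ell},y).
\tag{2}
$$

Call an ordering $\pi$ of $V$ *admissible* if $S_i^K(R_i)=0$ for all $i$. Let $G_\pi$ contain $j\to i$ exactly when $j$ precedes $i$ and $O_{ji}^K(R_i)>0$. Set

$$
N(d,K)=N_0\big(4K(2\nu(K))^d\big).
$$

**Theorem 8 (DAG recovery by the mixture scores).** Consider a representation of $P$ on $G$ with $K$ hidden states.

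1. Its ordering $\pi$ of the observed nodes is admissible, and $G_\pi\subseteq G$.
2. If it is $N(d,K)$-nonlinear, then every admissible ordering $\pi$ is a causal order of $G$, and $G\subseteq G_\pi$.

Under the hypothesis of part 2, $G$ is therefore the unique sparsest graph among the $G_\pi$ with $\pi$ admissible. This yields our main result.

**Theorem 9 (DAG identifiability under finite-state hidden variables).**

1. Suppose $P$ has an $N(d,K)$-nonlinear representation on $G$ with $K$ hidden states. For every DAG $G'$ that omits or reverses an edge of $G$,
$$
\inf_{Q\in\mathcal M_K(G')}\|P-Q\|_1>0 .
$$
2. Suppose $P$ has a fully nonlinear representation on $G$. Then every representation of $P$, with any finite number of hidden states, has a graph containing $G$. In particular, all fully nonlinear representations of $P$ have the same graph.

The competing representation in part 2 need not be nonlinear. It may use different families, different hidden variables, and a different ordering.

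### 5.3 Direct Effects and Limits of Identification

The canonical parameter describes a direct effect: its changes are the log odds ratios of adjacent counts, with the other parents and the hidden state held fixed.

**Theorem 10 (Identification of canonical effects).** Consider two representations of $P$ on the same graph, with canonical parameters $\eta$ and $\eta'$. Fix a node $i$ and a state $h$ of the first representation for which $b_i(\cdot;h)$ has infinite support. There is a finite set $C\subset\mathbb R$ such that, for every parent value $v$ that has positive probability jointly with $h$,

$$
\eta_i(v;h)-\eta_i'(v;h')\in C\quad\text{for some }h'.
$$

Suppose also that all $v$ have positive probability jointly with $h$, and that these functions of $v$ lie in a ring that contains the constants and has no zero divisors. Then $\eta_i(\cdot;h)-\eta_i'(\cdot;h')$ is constant for some $h'$.

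Polynomials in the variables $v_k$ and $\log(1+v_k)$, with $v_k\in\mathbb N_0$, form such a ring. For example, the coefficients in $\eta_i=c_h+\sum_k\beta_k\log(1+v_k)$ are identified within that form. Total effects are not identified in general, since $X\to H\to Y$ and $X\leftarrow H\to Y$ can give the same observed law.

**Proposition 11 (Finiteness is necessary).** If one hidden variable may have countably many states, then every positive mass function on $\mathbb N_0^d$ has a representation on the empty graph.

## 6 Recovery Algorithm

The inputs are $n$ independent observations, an upper bound $K$ on the number of hidden states, and a threshold $\lambda$.

1. Evaluate both scores at the empirical mass function $\widehat p_n$.
2. Replace every value at most $\lambda$ by zero.
3. Among the resulting admissible orderings, return a graph $\widehat G=\widehat G_\pi$ with the fewest edges. Return the empty graph if there is no such ordering.

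Step 3 follows the sparsest-permutation principle of Raskutti and Uhler (2018). If all hidden variables precede the observed ones, every causal order of $G$ belongs to a representation. Theorem 8 then gives $G_\pi=G$ for every admissible $\pi$, so greedy sink removal suffices.

Let $\Delta$ be the smallest positive value among the finitely many population scores, with $\Delta=\infty$ if all vanish. Put $e_n=\mathbb E\|\widehat p_n-p\|_1$.

**Theorem 12 (Consistency).** Under the hypothesis of Theorem 9(1), $e_n\to0$. Whenever $2e_n\le\lambda<\Delta/2$,

$$
\Pr(\widehat G\ne G)\le\exp(-n\lambda^2/8).
$$

If $\sum_x\sqrt{p(x)}<\infty$, the choice $\lambda=n^{-1/3}$ gives $\widehat G=G$ for all sufficiently large $n$, almost surely.

## 7 Conclusion

Family-agnostic causal discovery from counts does not require every cause to be observed. Direct edges remain identifiable under any finite-state hidden structure, provided that their nonlinearity cannot be resolved into finitely many affine pieces.

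Our results concern identification and consistency. We give no explicit bound on $N(d,K)$ or $\Delta$, and the algorithm involves nonconvex optimization and a search over orderings. Quantitative bounds and efficient computation remain open.

## Appendix A. External Results

We use Łoś's theorem, by which first-order statements transfer to ultraproducts, and the following two facts.

**Fact A (Ax–Schanuel).** Let $\mathbb K$ be $\mathbb R$ or an ultrapower of $\mathbb R$, and let $\mathbb F$ be an ultrapower of $\mathbb K$. Both carry the coordinatewise exponential. If $z_1,\dots,z_k\in\mathbb F$ are $\mathbb Q$-linearly independent modulo $\mathbb K$, then

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})\ge k .
$$

This follows from Theorem 1.2 of Kirby (2010), a form of the theorem of Ax (1971). That theorem gives the inequality whenever $\mathbb K$ is exponentially algebraically closed in $\mathbb F$. This means that every nonsingular solution in $\mathbb F$ of a square system of exponential polynomial equations over $\mathbb K$ lies in $\mathbb K$.

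To check the hypothesis, recall that over $\mathbb R$ the number of nonsingular solutions of such a system is bounded independently of its coefficients (Khovanskii, 1991). By transfer, the system has finitely many nonsingular solutions in $\mathbb K$ and no additional ones in $\mathbb F$.

**Fact B (Analytic cell decomposition; van den Dries and Miller, 1994).** Call a set definable if it is definable in the real field with exponentiation and restricted analytic functions. For every definable family of subsets of $\mathbb R^k$, there is a bound $C$ such that each member is a union of at most $C$ definable cells. Each cell is a connected real-analytic manifold. A definable subset of a cell has smaller dimension exactly when it has empty interior in that cell.

## Appendix B. Proofs for Section 5

### B.1 Exponentials of Finite-Rank Functions

Let $\mathbb K$ be as in Fact A. Let $A$ and $B$ be infinite sets with nonprincipal ultrafilters. "For most $x$" means for all $x$ in some member of the ultrafilter.

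A statement about $x_1,\dots,x_r\in A$ and $y_1,\dots,y_s\in B$ holds *generically* if it holds for most $x_1$, …, for most $x_r$, for most $y_1$, …, for most $y_s$, in that order. This defines an ultrafilter on $A^r\times B^s$. It is only a proof device and places no assumption on the model. We use three properties.

- Each statement or its negation holds generically.
- Finitely many generic statements have a common witness.
- Inserting unused variables does not change generic truth.

Different variables ranging over the same set are generically unequal.

A function $A\times B\to\mathbb K$ has *finite rank* if it is a finite sum of products $u(x)v(y)$. Write

$$
\square g=g(x_1,y_1)-g(x_1,y_2)-g(x_2,y_1)+g(x_2,y_2),
$$

and write $g\sim g'$ if $\square(g-g')=0$ generically.

If $g\sim0$, then $g(x,y)=u(x)+v(y)$ generically for some $u,v$. Indeed, fix a value $x_1$ for which the rest of the quantified statement holds. For most $x_2$, fixing one suitable $y_1$ shows that $g(x_2,y_2)-g(x_1,y_2)$ equals a constant $u(x_2)$ for most $y_2$. Take $v=g(x_1,\cdot)$.

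**Lemma 13.** Let $R_1,\dots,R_k,g_1,\dots,g_k$ have finite rank, and suppose that $\sum_mR_me^{g_m}=0$ generically. Then the sub-sum over each $\sim$-class of exponents vanishes generically.

*Proof.* Apply $\square$ to the additive group generated by the $g_m$, and identify generically equal functions. The image is finitely generated and torsion-free. Choose $\gamma_1,\dots,\gamma_\rho$ in the original group whose images form a basis. These functions have finite rank.

Generically, each $g_m$ is an integer combination of the $\gamma_i$ plus a function $u_m(x)+v_m(y)$. Absorbing $e^{u_m}e^{v_m}$ into the coefficients gives

$$
\sum_{\alpha\in I}\widetilde R_\alpha\prod_{i=1}^{\rho}(e^{\gamma_i})^{\alpha_i}=0\quad\text{generically}.
\tag{3}
$$

Here $I\subset\mathbb Z^\rho$ is finite, each $\widetilde R_\alpha$ has finite rank, and each summand is the sub-sum over one class. Suppose that some $\widetilde R_\alpha$ is generically nonzero. Then $\rho\ge1$, since otherwise (3) has only one summand.

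Let $\mathbb F$ be the field of functions $A^n\times B^n\to\mathbb K$ modulo generic equality. It is an ultrapower of $\mathbb K$. Consider its $\rho n^2$ elements $z_{iab}=\gamma_i(x_a,y_b)$.

*Upper bound.* Express all $\gamma_i$ and $\widetilde R_\alpha$ as sums of products, using $C$ functions of one variable in total. Their values at the $x_a$ and $y_b$ generate a field $\mathbb L$ of transcendence degree at most $Cn$ over $\mathbb K$. This field contains every $z_{iab}$. For each $(a,b)$, equation (3) is a nonzero Laurent polynomial relation over $\mathbb L$ among $e^{z_{1ab}},\dots,e^{z_{\rho ab}}$. Hence

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K\big((z_{iab},e^{z_{iab}})_{i,a,b}\big)\le Cn+(\rho-1)n^2.
\tag{4}
$$

*Lower bound.* Suppose that $\sum q_{iab}z_{iab}\in\mathbb K$ with rational coefficients. Fix $(a,b)$. Insert a variable $x'$ directly after $x_a$ and a variable $y'$ directly after $y_b$. The relation remains generically true when $x_a$ is replaced by $x'$, when $y_b$ is replaced by $y'$, and when both are replaced.

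The alternating sum of these four relations removes the constant and all terms with another index pair. It leaves $\sum_iq_{iab}\square\gamma_i=0$, so every $q_{iab}$ is zero. By Fact A, the transcendence degree in (4) is at least $\rho n^2$. This is a contradiction for $n>C$. ∎

### B.2 Proof of Theorem 5

Fix $M$, and suppose that counterexamples exist for every size of $A$ and $B$. Their ultraproduct gives infinite subsets $A,B$ of an ultrapower $\mathbb K$ of $\mathbb R$, and a $\mathbb K$-valued identity

$$
\sum_{h=1}^M a_h(x)b_h(y)e^{y\eta_h(x)}=\sum_{k=1}^M w_kt_k(x,y)\quad\text{on }A\times B .
\tag{5}
$$

The sign conditions, the absence of collinear triples, and the flatness of each $t_k$ are first-order conditions, so they persist. Choose nonprincipal ultrafilters on $A$ and $B$.

**Step 1: Generic form of a flat function.** Discard the $t_k$ that vanish generically, and let $t$ be one of the others. The set $A'$ of points $x$ such that $t(x,y)>0$ for most $y$ belongs to the ultrafilter.

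Fix distinct $x^0,x^1\in A'$. Wherever $t(x^0,y)$ and $t(x^1,y)$ are positive, define $v(y)$ and $\zeta(y)$ by

$$
t(x^r,y)=v(y)e^{x^r\zeta(y)},\qquad r=0,1 .
$$

Define them arbitrarily elsewhere. For $x\in A'$, flatness shows that $t(x,y)e^{-x\zeta(y)}/v(y)$ has the same value $u(x)$ at all $y$ for which $t(x^0,y)$, $t(x^1,y)$, and $t(x,y)$ are positive. Thus $t(x,y)=u(x)v(y)e^{x\zeta(y)}$ generically, and Lemma 13 applies to (5).

**Step 2: Separation of the exponents.** Suppose that $y\eta_1(x)\sim x\zeta(y)$ for some $\zeta$. Then, generically,

$$
\frac{\eta_1(x_1)-\eta_1(x_2)}{x_1-x_2}
=\frac{\zeta(y_1)-\zeta(y_2)}{y_1-y_2}
=\frac{\eta_1(x_1)-\eta_1(x_3)}{x_1-x_3}.
$$

A witness gives three distinct collinear points on the graph of $\eta_1$, which is impossible.

The class of $y\eta_1(x)$ therefore contains only terms from the left side of (5). Their sum is positive everywhere, but Lemma 13 says that it vanishes generically. This contradiction proves the theorem. ∎

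### B.3 Restriction to Ancestral Sets

**Lemma 14.** For ancestral $R$, summing out $X_{V\setminus R}$ gives a representation of $P_R$ on $G_R$. It retains the ordering, the hidden states, the conditionals (1), and $N$-nonlinearity when present.

*Proof.* It suffices to remove one sink $s$ of $G$. No other conditional (1) depends on $x_s$, so each remains valid when $X_s$ is dropped from the conditioning variables. The hidden conditionals may change, but they are unrestricted. Positivity of the joint mass function at a point implies positivity of its marginal, so the witnesses in Definition 4 persist. ∎

If $\ell$ is the last observed node of an ancestral set $R$, we therefore have

$$
p_R(x_R)=\sum_h q_h(x_{R\setminus\ell})\,p_\ell(x_\ell\mid x_{\mathrm{Pa}(\ell)},h).
\tag{6}
$$

Here $q_h$ is the joint mass of $x_{R\setminus \ell}$ and the value $h$ of the hidden variables preceding $\ell$. The sum has at most $K$ summands, and each is an $\ell$-term.

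### B.4 Proof of Theorem 6

Suppose that the given representation, with $K$ states, is fully nonlinear. Take a representation with $K'$ states that lacks $X\to Y$. Either $X$ is its last observed node, or $Y$ is last and has no observed parent. In both cases, (6) writes $p$ as a sum of $K'$ $X$-terms. This contradicts Theorem 5 with $M=\max(K,K')$.

Conversely, suppose that $N$-nonlinearity fails for some $N$. Write

$$
p(x,y)=\sum_h a_h(x)b_h(y)e^{y\eta_h(x)} .
$$

For each $h$, one of two cases occurs.

- The function $b_h$ has fewer than $N$ support points. Split this summand according to the value of $y$.
- The graph of $\eta_h$ over $\{a_h>0\}$ has no $N$-point subset free of collinear triples. A maximal subset without collinear triples is then finite, and every other point lies on a line through two of its points. Thus finitely many nonvertical lines cover the graph. Assign each $x$ to one line and split the summand accordingly.

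We obtain $p$ as a finite sum of nonzero pieces $u(x)v(y)e^{\beta xy}$ with $u,v\ge0$. Let a new hidden variable index the pieces and precede both observed variables. Given this variable, $Y$ is a source, and $X$ given $Y=y$ has mass proportional to $u(x)e^{x\beta y}$. For $y$ with $v(y)=0$, use the conditional of any $y_0$ with $v(y_0)>0$. This is a representation on $Y\to X$. ∎

### B.5 Proof of Proposition 7

Let $h$ range over the $k\le K$ states preceding $\ell$. For $y\in\mathcal X_\ell$, define

$$
F_y(w,\theta)=\sum_h w_h\,b_\ell(y;h)\,e^{y\theta_h},\qquad (w,\theta)\in\mathbb R^{2k}.
$$

Let $\mathcal Z_Y$ be the common zero set of the $F_y$ with $y\in Y$, and put $\mathcal Z=\mathcal Z_{\mathcal X_\ell}$.

**Step 1: Boundedly many equations define $\mathcal Z$.** We construct sets $Y_r$, of size bounded in terms of $K$ and $r$, such that $\mathcal Z_{Y_r}\setminus\mathcal Z$ lies in a definable set of dimension at most $2k-r$. Start with $Y_0=\varnothing$.

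For a fixed size of $Y$, the sets $\mathcal Z_Y$ belong to one definable family, whose parameters are the numbers $y$ and $b_\ell(y;h)$. By Fact B, $\mathcal Z_{Y_r}$ is a union of boundedly many cells. A cell of dimension greater than $2k-r$ has a dense subset in the closed set $\mathcal Z$, so it lies in $\mathcal Z$.

For each cell not contained in $\mathcal Z$, add one $y$ for which $F_y$ is not identically zero on that cell. Since $F_y$ is analytic and the cell is connected, its zero set there has smaller dimension. This defines $Y_{r+1}$. The set $Y=Y_{2k+1}$ satisfies $\mathcal Z_Y=\mathcal Z$, and its size is bounded by some $\nu(K)$.

**Step 2: Interpolation of the constant vector.** Fix a parent value $v$, and put $\mathbf r(y)=(p_\ell(y\mid v,h))_h\in\mathbb R^k$. Suppose that $\omega$ is orthogonal to $\mathbf r(y)$ for all $y\in Y$. Then the point with coordinates $w_h=\omega_h/Z_\ell(v;h)$ and $\theta_h=\eta_\ell(v;h)$ lies in $\mathcal Z_Y=\mathcal Z$.

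Hence $\omega$ is orthogonal to every $\mathbf r(y)$, and so to their sum $(1,\dots,1)$. It follows that $(1,\dots,1)=\sum_{y\in Y}c_y(v)\mathbf r(y)$ for some real coefficients. Taking the inner product with $(q_h)_h$ and using (6) gives (2). ∎

### B.6 Proof of Theorem 8

**Part 1.** Each $R_i$ is ancestral, with last observed node $i$. Equation (6) writes $p_{R_i}$ as a sum of $K$ $i$-terms, so $S_i^K(R_i)=0$. If $j\notin\mathrm{Pa}(i)$, every summand has $(j,i)$-slices of rank at most one. Hence $O_{ji}^K(R_i)=0$.

**Part 2.** Put $\nu=\nu(K)$ and $M=4K(2\nu)^d$. We prove two claims for every ancestral $R$.

*(I) If $j$ has a child in $G_R$, then $S_j^K(R)>0$.*

Suppose that the score is zero. Along a minimizing sequence, the $K$ nonnegative terms are bounded at each point. Since $\mathcal X_R$ is countable, a subsequence converges pointwise. Thus $p_R$ is a sum of $K$ $j$-flat functions.

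Let $\ell$ be the last node of $R$ in the representation's ordering. Then $\ell\ne j$. If $j\notin\mathrm{Pa}(\ell)$, apply Proposition 7 to $P_R$. Its coefficients do not involve $x_j$. Splitting them into positive and negative parts expresses $p_{R\setminus\ell}$ as a linear combination of $j$-flat functions, with at most $2\nu$ times as many terms. The node $j$ still has a child in $G_{R\setminus\ell}$.

Repeat until the last node $\ell$ is a child of $j$. The current marginal is a linear combination of at most $M$ $j$-flat functions. Fix its other coordinates at the values given by Definition 4 for $j\to\ell$, and restrict $(x_j,x_\ell)$ to $A\times B$. By (6), this slice has the form of $F$ in Theorem 5, with the witnessing hidden state as its first term. This contradicts that theorem.

*(II) If $i$ is a sink of $G_R$ and $j\to i$, then $O_{ji}^K(R)>0$.*

Suppose that the score is zero. All minors of order $K+1$ vanish in the limit, so every $(j,i)$-slice of $p_R$ has rank at most $K$.

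If the last node $\ell$ is not $i$, apply Proposition 7. Since $i$ is a sink, the coefficients do not involve $x_i$. On each slice they only rescale the rows indexed by $x_j$. The rank bound therefore grows by a factor of at most $\nu$.

Repeat until $i$ is last. The slices then have rank at most $K\nu^d$. A product $u(x_j)v(x_i)$ is a linear combination of four nonnegative products, each of which is flat. Thus every slice is a linear combination of at most $M$ flat functions. Equation (6) and Theorem 5 give the same contradiction as in (I).

Now let $\pi$ be admissible, and process its nodes from last to first. At the start, $R_i=V$ is ancestral. By (I), $i$ is a sink of $G_{R_i}$, so its removal leaves an ancestral set. By (II), every parent of $i$ in $G$ is a parent in $G_\pi$. Induction completes the proof. ∎

### B.7 Proof of Theorem 9

For part 1, suppose that $Q_n\in\mathcal M_K(G')$ converges to $P$. After passing to a subsequence, the representations of the $Q_n$ induce the same ordering $\pi$ of $V$.

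By Theorem 8(1), each $Q_n$ has $S_i^K(R_i)=0$ for all $i$. It also has $O_{ji}^K(R_i)=0$ for every predecessor $j$ of $i$ that is not its parent in $G'$. The scores are Lipschitz, so the same equalities hold for $P$. Thus $\pi$ is admissible for $P$ and $G_\pi\subseteq G'$. Theorem 8(2) gives $G\subseteq G'$, a contradiction.

For part 2, apply part 1 with $K$ equal to the larger of the two numbers of hidden states. If both representations are fully nonlinear, each graph contains the other. ∎

### B.8 Proof of Theorem 10

Let $R$ consist of $i$ and its observed predecessors in the second representation. This set is ancestral, and $i$ is a sink of $G_R$. Expand $p_R$ by (6) in the second representation.

Now use Proposition 7 in the first representation to remove the nodes of $R$ that follow $i$ in the first ordering. None is a parent of $i$, and no coefficient involves $x_i$. Write $y=x_i$, let $x$ denote the other remaining coordinates, and let $v(x)$ be the parent value. Comparing the result with (6) in the first representation gives

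$$
\sum_{g}a_g(x)\,b_i(y;g)\,e^{y\eta_i(v(x);g)}
=\sum_{h'}\varphi_{h'}(x)\,b_i'(y;h')\,e^{y\eta_i'(v(x);h')},
\tag{7}
$$

where $g$ ranges over states of the first representation, $a_g\ge0$, and the $\varphi_{h'}$ are real.

Suppose that no finite $C$ exists. We can then choose parent values $v_1,v_2,\dots$, each of positive probability jointly with $h$, such that for every $h'$ the numbers $\eta_i(v_n;h)-\eta_i'(v_n;h')$ are distinct. To choose $v_n$, take $C$ to be the set of all earlier differences.

Extend each $v_n$ to a point $x^{(n)}$ with $a_h(x^{(n)})>0$. Apply Lemma 13 to (7) over $\mathbb R$, with $A=\{x^{(n)}\}$ and $B$ the support of $b_i(\cdot;h)$. By the choice of the $v_n$, the exponent with $g=h$ is not equivalent to any exponent on the right. Its class therefore has a positive sum, which is a contradiction.

For the last statement, the finite product $\prod_{h'}\prod_{c\in C}\{\eta_i(\cdot;h)-\eta_i'(\cdot;h')-c\}$ vanishes identically. In a ring without zero divisors, one factor is zero. ∎

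### B.9 Proof of Proposition 11

Let $r$ be positive and summable on $\mathbb N_0^d$, and fix a point $z$. Define

$$
\delta(k)=\min\Big\{\frac{r(x)}{r(z)}:\|x\|_\infty\le\max(k,\|z\|_\infty)\Big\}\in(0,1],
\qquad
u(x)=\frac{r(z)}2\prod_{j:\,x_j\ne z_j}\delta(x_j).
$$

Then $u$ is a positive product function with $u(z)=r(z)/2$. Moreover, $u\le r/2$. Indeed, if $\|x\|_\infty>\|z\|_\infty$, a largest coordinate of $x$ supplies a factor at most $r(x)/r(z)$. Otherwise, any coordinate at which $x$ and $z$ differ supplies such a factor.

Start from $r=p$ and repeatedly subtract $u$, visiting each $z$ infinitely often. The remainder stays positive and tends to zero pointwise. Thus $p$ is a countable sum of positive product functions. Let the hidden variable index the summands. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 12

For each $x$,

$$
\mathbb E|\widehat p_n(x)-p(x)|\le\min\{2p(x),\sqrt{p(x)/n}\}.
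$$

Dominated convergence gives $e_n\to0$, and also $e_n\le n^{-1/2}\sum_x\sqrt{p(x)}$.

Suppose that $\|\widehat p_n-p\|_1\le\lambda<\Delta/2$. By the Lipschitz property, zero scores are estimated by values at most $\lambda$, and positive scores by values greater than $\lambda$. The algorithm then finds exactly the population admissible orderings and their graphs. Theorem 8 gives $\widehat G=G$.

Changing one observation changes $\|\widehat p_n-p\|_1$ by at most $2/n$. Since $e_n\le\lambda/2$, McDiarmid's inequality yields

$$
\Pr(\|\widehat p_n-p\|_1>\lambda)\le\exp(-n\lambda^2/8).
$$

If $\sum_x\sqrt{p(x)}<\infty$ and $\lambda=n^{-1/3}$, the conditions on $\lambda$ hold for large $n$ and the bounds are summable. The Borel–Cantelli lemma finishes the proof. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Bodik, J., and Chavez-Demoulin, V. (2025). Identifiability of causal graphs under non-additive conditionally parametric causal models. *JMLR* 26(264), 1–55.

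Deng, C., Lee, I., and Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.

Gao, P., Cai, M., and Hara, H. (2026). Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098.

Hu, S., Chen, Z., Partovi Nia, V., Chan, L., and Geng, Y. (2018). Causal inference and mechanism clustering of a mixture of additive noise models. *NeurIPS*.

Hulsman, R., Balsells-Rodas, C., and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Kirby, J. (2010). Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society* 42, 879–890. arXiv:0810.4285.

Maeda, T. N., and Shimizu, S. (2021). Causal additive models with unobserved variables. *UAI*.

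Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.

Montagna, F., Faller, P. M., Blöbaum, P., Kirschbaum, E., and Locatello, F. (2025). Score matching through the roof: linear, nonlinear, and latent variables causal discovery. *CLeaR*. arXiv:2407.18755.

Park, G., and Raskutti, G. (2018). Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *JMLR* 18(224), 1–44.

Raskutti, G., and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, e183.

Rolland, P., Cevher, V., Kleindessner, M., Russell, C., Janzing, D., Schölkopf, B., and Locatello, F. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.

Sgouritsa, E., Janzing, D., Peters, J., and Schölkopf, B. (2013). Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. *UAI*.

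Song, E., Park, H., and Park, G. (2026). Discrete score matching enables causal discovery from count data. arXiv:2609.39326.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

van den Dries, L., and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85, 19–56.

Varambally, S., Ma, Y.-A., and Yu, R. (2024). Discovering mixtures of structural causal models from time series data. *ICML*. arXiv:2310.06312.
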